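# Optimal Reconstruction of Large Systems with Uninformative Latent Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin, Lasgouttes and Furtlehner predict the unobserved part of a real vector by encoding each observation in the marginal of a binary variable, running mirror belief propagation on an Ising model, and decoding the beliefs. On Gaussian copulas their method comes close to the optimal predictor without reaching it. We ask whether this loss is the price of using binary variables. We prove that it can be made arbitrarily small, for all observation patterns at once, if and only if the partial correlations define an operator of norm at most one on the universal cover of the dependency graph. This includes all trees and all walk-summable models, for which we give an error bound independent of the size of the system. We also prove that optimality can be approached only if the mutual information between each variable and its latent variable tends to zero. On trees, we determine the limiting shape of every optimal encoding.

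## 1 Introduction

Many large networks are watched through sensors that cover a small and changing part of them. A predictor for such a system has to serve every observation pattern with a single set of parameters. Road traffic measured by probe vehicles is a typical case, and it motivated the method of Martin, Lasgouttes and Furtlehner [1].

They attach a binary variable $\sigma_i$ to each real variable $X_i$. An observation $x_i$ fixes the distribution of $\sigma_i$ through an increasing encoding function, $\mathbb P(\sigma_i=1)=\Lambda_i(x_i)$. These marginals are imposed on an Ising model by a variant of belief propagation (BP) called mirror BP (mBP), and the remaining beliefs are decoded into predictions.

Two encodings are proposed in [1], the indicator of exceeding the median and the cumulative distribution function (cdf). Both are designed to put as much information as possible into the latent variable. They are tested on Gaussian copulas, where the optimal predictor is known. For a pair of variables, the better one loses between 0.1% and 4.1%. Since [1] also shows that the latent model cannot represent a pair sharing more than one bit, one may suspect that some loss is unavoidable.

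We study this in the setting of those tests. Let $\mathbb V$ be a set of $N\ge3$ nodes and let $X_i=g_i(Y_i)$, where each $g_i$ is bounded, continuous and strictly increasing. The vector $Y$ is centered Gaussian, scaled so that its precision matrix is
$$K=I-R\succ0,\qquad R=(r_{ij}),\quad r_{ii}=0 .$$
The nonzero partial correlations $r_{ij}$ form a graph $\mathcal G$, assumed connected. We write $r_0$ for the smallest $|r_{ij}|$ on an edge.

When the nodes of $S$ are observed and those of $U=\mathbb V\setminus S$ are hidden, the conditional median of $X_j$ is $g_j(y_j^*)$, where
$$y^*_S=y_S,\qquad (Ky^*)_U=0 .\tag{1}$$

The universal cover of $\mathcal G$ is the tree of non-backtracking walks issued from a node. Copying the weights $r_{ij}$ onto this tree defines an operator $\tilde R$ on $\ell^2$, whose norm we denote by $\varrho(R)$.

We consider three questions, which to our knowledge have not been studied.

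1. For which $R$ can one scheme approach the optimal predictor for all observation patterns?
2. What do the encoding functions of such a scheme look like?
3. Is the mirror rule needed, or would Bayesian conditioning do as well?

The answer to the first is $\varrho(R)\le1$. The answer to the second reverses the criteria of [1]: the encodings must become flat. The answer to the third is that Bayesian conditioning fails on every tree.

Our construction combines known ingredients. Message passing with imposed marginals goes back to Teh and Welling [2], and Haasler et al. [3] relate it to optimal transport. The description of BP through magnetizations is due to Welling and Teh [4]. The Hessian we use is studied by Watanabe and Fukumizu [5], and Koutra et al. [6] linearize BP around uniform beliefs. The condition $\varrho<1$ was introduced by Malioutov, Johnson and Willsky [7] for the convergence of the variances in Gaussian BP; see Watanabe [8] for a recent spectral treatment. The main new points are the converse statements. They hold for arbitrary monotone encodings and decodings, which may be discontinuous or far from the linear regime. One of them uses computation trees, in the spirit of Tatikonda and Jordan [9].

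Section 2 describes the schemes and their fixed points. Sections 3 and 4 answer the first question, and Section 5 the other two. Section 6 works out examples.

## 2 Prediction schemes

### 2.1 Encoding, decoding and error

We take $\sigma_i\in\{-1,1\}$ and describe a belief by its mean $m_i$.

**Definition 1.** A *scheme* consists of

- nondecreasing encodings $\lambda_i:\mathbb R\to[-1,1]$ and decodings $\gamma_i:[-1,1]\to[-\infty,\infty]$;
- an Ising model $p(s)\propto\prod_{i<j}(1+\theta_{ij}s_is_j)\prod_ie^{h_is_i}$, with $|\theta_{ij}|<1$;
- a measurable choice of an mBP fixed point, when there are several.

Given $y_S$, it imposes $m_i=\lambda_i(y_i)$ on $S$ and returns $\hat y_j=\gamma_j(m_j)$ for $j\in U$. Its *error* is
$$\mathcal E=\max_{S}\ \max_{j\notin S}\ \mathbb E\min\{1,(\hat Y_j-Y_j^*)^2\}.$$

In the notation of [1], $\Lambda_i\circ g_i=(1+\lambda_i)/2$, and the prediction of $X_j$ is $g_j(\hat y_j)$. All the encodings and decodings tested there are of this form. The couplings need not be supported on $\mathcal G$.

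**Remark 1.** Given $Y_S$, the variable $Y_j$ is Gaussian with mean $y_j^*$ and a fixed variance $\tau^2$. With $\Phi$ the standard normal cdf, the conditional excess $L^1$ risk on $X_j$ is
$$\int_{y_j^*}^{\hat y_j}\bigl(2\Phi((t-y_j^*)/\tau)-1\bigr)\,dg_j(t).$$
This is bounded and continuous, and it increases strictly as $\hat y_j$ moves away from $y_j^*$. Hence $\mathcal E\to0$ if and only if all the $L^1$ risks, which are the criterion of [1], tend to their optimal values.

### 2.2 Fixed points of mirror BP

At a fixed point, the belief on an edge is proportional to $(1+\theta ss')(1+t's)(1+ts')$ for some $t,t'\in[-1,1]$. Its means $x,y$ are those of the two node beliefs, whether the nodes are observed or hidden. Conditioning on $s$ gives
$$y=\frac{1+x}2\,\frac{t+\theta}{1+\theta t}+\frac{1-x}2\,\frac{t-\theta}{1-\theta t}.\tag{2}$$
The right side has positive derivative in $t$ and goes from $-1$ to $1$. So (2) determines $t$, and with it the field sent to the first node,
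$$u_\theta(x,y)=\operatorname{atanh}(\theta t).$$
This function is smooth in $(\theta,x,y)\in(-1,1)\times[-1,1]^2$ and odd in $(x,y)$.

The mBP fixed points therefore correspond to the solutions of
$$\Psi_j(m):=\operatorname{atanh}m_j-h_j-\sum_{k\ne j}u_{\theta_{jk}}(m_j,m_k)=0,\qquad j\in U,\tag{3}$$
with $m_S$ prescribed. Conversely, the messages are recovered from a solution through (2). All our results concern these fixed points. Convergent procedures for computing them are given in [2, 3, 4].

For symmetric edge parameters $\kappa_{ij}\in(-1,1)$, define the Bethe Hessian
$$H(\kappa)_{ii}=1+\sum_k\frac{\kappa_{ik}^2}{1-\kappa_{ik}^2},\qquad H(\kappa)_{ij}=-\frac{\kappa_{ij}}{1-\kappa_{ij}^2}.$$
The following facts are essentially known [4, 5].

**Lemma 1.**

*(a) On $(-1,1)^{\mathbb V}$, the Jacobian of $\Psi$ is $Q^{-1/2}H(\kappa)Q^{-1/2}$. Here $Q=\operatorname{diag}(1-m_i^2)$, and each $\kappa_{ij}=\kappa_{ij}(m)$ lies between $0$ and $\theta_{ij}$.*

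*(b) The equation $\Psi_j=0$ has a unique solution $m_j=T_j(m)$, which is a function of the other coordinates on the closed cube. It is 1-Lipschitz in each $m_k$, and monotone in $m_k$ in the direction given by the sign of $\theta_{jk}$.*

*(c) System (3) has a solution. It is unique if the nonzero couplings between hidden nodes form a forest.*

*Proof.* Consider an edge belief with variances $v=1-x^2>0$, $v'=1-y^2>0$ and correlation $\kappa$. Write it as proportional to $(1+\theta ss')e^{as+a's'}$, so that $a=\operatorname{atanh}x-u_\theta(x,y)$. The Jacobian of $(a,a')\mapsto(x,y)$ is the covariance matrix. Inverting it gives
$$-\partial_xu_\theta=\frac{\kappa^2}{v(1-\kappa^2)},\qquad\partial_yu_\theta=\frac{\kappa}{\sqrt{vv'}\,(1-\kappa^2)}.$$
The regression slope $\kappa\sqrt{v'/v}$ equals $\theta(1-t^2)/(1-\theta^2t^2)$, which lies between $0$ and $\theta$. By symmetry so does $\kappa\sqrt{v/v'}$, and hence so does $\kappa$. This proves (a).

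The function $\Psi_j$ increases from $-\infty$ to $\infty$ in $m_j$. For any incident edge $jk$, its derivative is at least $1/(v(1-\kappa^2))$. So $\partial_kT_j$ lies between $0$ and $\kappa\sqrt{v/v'}$, and (b) follows by continuity.

Existence in (c) follows from Brouwer's theorem applied to $m_j\mapsto\tanh(h_j+\sum_ku_{\theta_{jk}}(m_j,m_k))$. On a rooted forest, with $p(c)$ the parent of $c$,
$$z^\top H(\kappa)z=\sum_{\text{roots }a}z_a^2+\sum_{\text{other }c}\frac{(z_c-\kappa_{c\,p(c)}z_{p(c)})^2}{1-\kappa_{c\,p(c)}^2}.$$
Observed neighbors only add nonnegative diagonal terms. The Jacobian of $m_U\mapsto\Psi_U(m)$ is thus positive definite on a convex set, and this map is injective. ∎

## 3 Building an optimal scheme

### 3.1 Choosing the couplings

Assume $\varrho=\varrho(R)<1$. Let $1/P_i$ be the diagonal entry of $(I-\tilde R)^{-1}$ at a copy of $i$. Let $1/P_{i\to j}$ be the same entry after the edge to the adjacent copy of $j$ is removed.

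Closed walks in a tree have nonnegative weight, so $P_i$ and $P_{i\to j}$ lie in $[1-\varrho,1]$. Schur complements give the variance equations of Gaussian BP [7]:
$$P_i=1-\sum_{k\sim i}\frac{r_{ik}^2}{P_{k\to i}}=P_{i\to j}-\frac{r_{ij}^2}{P_{j\to i}}.\tag{4}$$
We take zero fields and couplings supported on $\mathcal G$, and set
$$\theta_{ij}=\frac{r_{ij}}{\sqrt{P_{i\to j}P_{j\to i}}},\qquad D=\operatorname{diag}(\sqrt{P_i}).\tag{5}$$

**Lemma 2.** *We have $1-\theta_{ij}^2\ge1-\varrho$ and $DH(\theta)D=K$.*

*Proof.* By (4), $P_i=P_{i\to j}(1-\theta_{ij}^2)$, which gives the inequality. It also gives
$$\sqrt{P_iP_j}\,\frac{\theta_{ij}}{1-\theta_{ij}^2}=r_{ij},\qquad P_i\,\frac{\theta_{ij}^2}{1-\theta_{ij}^2}=\frac{r_{ij}^2}{P_{j\to i}}.$$
The first identity matches the off-diagonal entries. The second, with (4), matches the diagonal. ∎

### 3.2 Flat encoding functions

Let $[x]_c$ denote the point of $[-c,c]$ nearest to $x$. The *flat scheme* of slope $\varepsilon>0$ uses (5) and
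$$\lambda_i(y)=\bigl[\varepsilon\sqrt{P_i}\,y\bigr]_1,\qquad\gamma_i(m)=\frac m{\varepsilon\sqrt{P_i}}.\tag{6}$$
In the random threshold interpretation of [1], the score $\sqrt{P_i}\,Y_i$ is compared with a threshold uniform on $[-1/\varepsilon,1/\varepsilon]$. This is a one-bit version of dithering [10].

**Proposition 3.** *If $\varrho(R)<1$, the fixed point of the flat scheme can be chosen so that, for all $S$, $y_S$ and $j\notin S$,*
$$|\hat y_j-y_j^*|\le C(R)\,\varepsilon^2\|y_S\|^3 .$$
*In particular $\mathcal E=O(\varepsilon^4)$.*

*Proof.* The map $\Psi$ is smooth and odd near $0$, with Jacobian $H=H(\theta)=D^{-1}KD^{-1}\succ0$. By the implicit function theorem, for $m_S$ in a fixed ball, (3) has a solution
$$m_U=-H_{UU}^{-1}H_{US}m_S+O(\|m_S\|^3).$$
We choose this one on the ball, and any solution elsewhere.

There is $a>0$ such that $\|y_S\|\le a/\varepsilon$ puts $m_S=\varepsilon D_Sy_S$ in the ball. The linear term is then $\varepsilon D_Uy_U^*$ by (1), and the bound follows. If $\|y_S\|>a/\varepsilon$, both $\hat y_j$ and $y_j^*$ are $O(\|y_S\|)$, and $\|y_S\|\le a^{-2}\varepsilon^2\|y_S\|^3$. ∎

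### 3.3 Large systems

Let $w$ be the largest eigenvalue of $|R|=(|r_{ij}|)$. The model is *walk-summable* if $w<1$ [7]. This holds whenever $R$ is entrywise nonnegative, and on every tree, where the signs can be removed by flipping variables. In this class there is no fixed point to choose, and the slope need not shrink as the network grows.

**Proposition 4.** *If $w<1$, the flat scheme has a unique fixed point for every observation, and*
$$\frac1N\sum_{j\in U}\mathbb E(\hat Y_j-Y_j^*)^2\le C(w)\,\varepsilon^4 .$$
*The constant does not depend on $N$, on the degrees or on $S$.*

*Proof.* Schur's test with the lifted Perron vector of $|R|$ gives $\varrho\le w$, so the scheme is defined.

**Strong monotonicity.** Let $W(\kappa)_{ij}$ be the sum of $\prod_e\kappa_e$ over the non-backtracking walks from $i$ to $j$, the empty walk included.

Consider a path $i_0,\dots,i_n$ of the cover. Decompose the walks between its ends according to their last visits to its vertices. Their total $|\tilde R|$-weight is
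$$\frac1{P_{i_0}}\prod_{l=1}^n\frac{|r_{i_{l-1}i_l}|}{P_{i_l\to i_{l-1}}}=\frac{\prod_l|\theta_{i_{l-1}i_l}|}{\sqrt{P_{i_0}P_{i_n}}}.$$
Walks in $\mathcal G$ lift uniquely once their starting point is lifted, so $W(|\theta|)=D(I-|R|)^{-1}D$. Hence, whenever $|\kappa|\le|\theta|$ entrywise, $W(\kappa)$ converges absolutely and has norm at most $1/(1-w)$.

On the cover, the lift of $H(\kappa)$ maps the function $b\mapsto\prod_{e\in\text{path}(a,b)}\kappa_e$ to the indicator of $a$. Summing over the copies of each node gives $H(\kappa)W(\kappa)=I$.

Thus $H(t\kappa)$ has no eigenvalue of modulus below $1-w$ for $t\in[0,1]$. Since $H(0)=I$, we get $H(\kappa)\succeq(1-w)I$. By Lemma 1(a), and by continuity when observed values equal $\pm1$,
$$\|\Psi_U(m)-\Psi_U(m')\|\ge(1-w)\|m_U-m'_U\|\qquad\text{if }m_S=m_S'.\tag{7}$$
This proves uniqueness.

**An approximate solution.** Put $z=Dy^*$, so that $(Hz)_U=0$. Define $m'_i=[\varepsilon z_i]_1$ on $S$ and $m'_i=[\varepsilon z_i]_{1/2}$ on $U$. Then $|m_i'-\varepsilon z_i|\le4|\varepsilon z_i|^3$.

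By (2), $u_\theta=\theta y+O(\theta^2)$. The difference between $u_\theta$ and its linear part in $(x,y)$ is therefore $\theta^2$ times a smooth odd function whose differential vanishes at the origin. Uniformly for $\theta^2\le w$,
$$\Bigl|u_\theta(x,y)-\frac{\theta y-\theta^2x}{1-\theta^2}\Bigr|\le C(w)\,\theta^2(|x|^3+|y|^3).$$
The symmetric matrix $(\theta_{ij}^2)$ has row sums at most $H_{ii}=1/P_i\le1/(1-w)$. Also $\|H\|\le2/(1-w)$, and $|\operatorname{atanh}x-x|\le|x|^3$ for $|x|\le1/2$. Consequently
$$\|\Psi_U(m')\|\le\|\Psi_U(m')-(Hm')_U\|+\|H(m'-\varepsilon z)\|\le C(w)\,\varepsilon^3\Bigl(\sum_iz_i^6\Bigr)^{1/2}.$$
With (7) and (6), this gives $\|\hat y_U-y_U^*\|^2\le C(w)\varepsilon^4\sum_iz_i^6$. Each $z_i$ is a centered Gaussian of variance at most $1/(1-w)$, and taking expectations ends the proof. ∎

## 4 An obstruction on the universal cover

A general scheme cannot be linearized, so we rely on order instead. The next lemma says that an accurate decoding must nearly invert the encoding, which allows us to eliminate it. We write $\lambda(y)=(\lambda_i(y_i))_i$.

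**Lemma 5.** *For each $\eta\in(0,1]$ there is $C=C(R,\eta)$ such that, for all $L\ge1$, every scheme with $\mathcal E\le e^{-CL^2}$ satisfies:*

*(a) $\theta_{jk}r_{jk}>0$ on the edges of $\mathcal G$;*

*(b) $|\gamma_j(\lambda_j(t))-t|<\eta$ for $|t|\le NL$;*

*(c) $\lambda_j((Ry)_j-\eta)<T_j(\lambda(y))<\lambda_j((Ry)_j+\eta)$ for $\|y\|_\infty\le L$.*

The proof is given in the Appendix. We can now answer the first question.

**Proposition 6.** *The infimum of $\mathcal E$ over all schemes is zero if and only if $\varrho(R)\le1$.*

The idea of the converse is that the local rules $T_j$ cannot distinguish $\mathcal G$ from its cover. If they imitated an unstable linear map there, an Ising tree would have two fixed points.

*Proof.* The case $\varrho<1$ is Proposition 3. If $\varrho=1$, apply the pointwise bound of that proposition to $tR$ with $0<t<1$. Let $\varepsilon\to0$, then $t\to1$. The coefficients of the linear predictors (1) are continuous in $t$, so $\mathcal E\to0$.

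Suppose now that $\varrho>1$. Some finite subtree $\mathcal T$ of the cover then has top eigenvalue $\mu>1$. Remove the signs and apply the Perron–Frobenius theorem. This gives an eigenvector $z$ with no zero entry, whose signs $s_a$ satisfy $s_as_b\tilde R_{ab}>0$ on the edges. Scale it so that $(\mu-1)|z_a|\ge1$ for all $a$, and put $L=\max(1,\|z\|_\infty)$. We show that no scheme satisfies the conclusions of Lemma 5 with this $L$ and $\eta=1$.

Assume that one does, and let $\pi:\mathcal T\to\mathbb V$ be the projection. Build an Ising model with hidden nodes $\mathcal T$ by copying the fields and couplings through $\pi$. For each $a\in\mathcal T$ and each $k\ne\pi(a)$ which is not the image of a neighbor of $a$ in $\mathcal T$, attach to $a$ an observed leaf. Give this leaf the coupling $\theta_{\pi(a)k}$ and the imposed mean $\lambda_k(0)$.

The local rule at $a$ is then $T_{\pi(a)}$. Together these rules define a continuous map $T$ of $[-1,1]^{\mathcal T}$, which has a unique fixed point by Lemma 1(c).

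Write $m\preceq m'$ if $s_am_a\le s_am'_a$ for all $a$, and $m\prec m'$ if all these inequalities are strict. By Lemmas 1(b) and 5(a), $T$ preserves $\preceq$. Set $m_a^\pm=\lambda_{\pi(a)}(\pm z_a)$. If $z_a>0$, Lemma 5(c) gives
$$T(m^+)_a>\lambda_{\pi(a)}(\mu z_a-1)\ge m_a^+,\qquad T(m^-)_a<\lambda_{\pi(a)}(-\mu z_a+1)\le m_a^- .$$
If $z_a<0$, it gives $T(m^+)_a<m_a^+$ and $T(m^-)_a>m_a^-$ in the same way. Therefore
$$T(m^-)\prec m^-\preceq m^+\prec T(m^+).$$
The iterates of $m^+$ increase to a fixed point, and those of $m^-$ decrease to a different one. This is a contradiction, so every scheme has $\mathcal E>e^{-CL^2}$. ∎

**Remark 2.** The obstruction disappears if a pair may carry several factors, a device used for Gaussian BP by Ruozzi and Tatikonda [11]. Replace each edge by $q$ parallel edges of weight $r_{ij}/q$, and put $\nu=\max_i\sum_jr_{ij}^2$.

Root the cover of this multigraph and write $\tilde R=A+A^\top$, where $A$ sends parents to children. The columns of $A$ have disjoint supports, so $\|\tilde R\|\le2\sqrt{\nu/q}$. For $q>4\nu$, Lemma 2 and Proposition 3 hold with their sums taken over edges. With repeated factors, one binary variable per node thus suffices for every $R$.

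## 5 The shape of optimal schemes

### 5.1 The latent variables must be uninformative

We first show that an accurate encoding cannot be much steeper in one place than in another. Write
$$\Delta_i(s,a)=\lambda_i(s+a)-\lambda_i(s-a).$$

**Lemma 7.** *There are an integer $\ell\ge1$ and a constant $C$, depending only on $R$, with the following property. If $M\ge1$ and $\mathcal E\le e^{-CM^2}$, then*
$$\Delta_j(t,1)\le\Delta_i(s,\ell)\qquad\text{for all }i,j\in\mathbb V\text{ and }|s|,|t|\le M .$$

*Proof.* Let $ij$ be an edge. Take two vectors with $y_i=s\pm a$ and equal other coordinates, which contribute $c$ to $(Ry)_j$. Lemma 5(c) with $\eta=1$ and the Lipschitz bound of Lemma 1(b) give, for $r_0a\ge1$,
$$\Delta_j(r_{ij}s+c,\ r_0a-1)\le\Delta_i(s,a).\tag{8}$$
We may always take $c=0$, and $c$ is arbitrary if $j$ has a second neighbor.

Now let $i,j$ be any nodes. Walk from $i$ to a neighbor and back, then on to $j$, in at most $N+1$ steps. As $N\ge3$, one of the first two steps enters a node of degree at least two.

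Apply (8) along the walk, starting from $a=\ell$. For $\ell$ large enough, the half-width stays at least $1$. Use the free shift $c$ at that step to make the final center equal to $t$. All the coordinates involved are $O(M)$, so Lemma 5 applies. ∎

**Proposition 8.** *Every scheme has $\mathcal E>0$. If $\mathcal E<1$, then for every node $j$,*
$$\operatorname{Var}\Lambda_j(X_j)\le\frac{C(R)}{\log(1/\mathcal E)} .$$
*Consequently, $\mathcal E\to0$ implies that the mutual information $I(X_j;\sigma_j)$ tends to $0$ for all $j$.*

This variance is $1/4$ for the median encoding and $1/12$ for the cdf. Both therefore stay at a positive distance from optimality, whatever the couplings and decodings. Section 6 shows that the logarithmic order cannot be improved in general.

*Proof.* Suppose that $\mathcal E\le e^{-CM^2}$ with $M\ge\ell$. The interval $[-M,M]$ contains $\lfloor M/\ell\rfloor$ non-overlapping intervals of length $2\ell$, and the increments of $\lambda_i$ over them sum to at most $2$. Lemma 7 then gives $\Delta_j(t,1)\le4\ell/M$ for $|t|\le M$. Hence
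$$|\lambda_j(t)-\lambda_j(0)|\le4\ell(1+|t|)/M$$
for $|t|\le M$, and trivially for larger $|t|$. So $\operatorname{Var}\lambda_j(Y_j)=O(M^{-2})$.

If $\mathcal E=0$, all the encodings, and hence all the predictions, would be constant, which is absurd. Otherwise take $M^2=\log(1/\mathcal E)/C$. When this is below $\ell^2$, the claim holds by enlarging $C(R)$.

Finally, $I(X_j;\sigma_j)=\mathrm h(\mathbb E\Lambda_j)-\mathbb E\,\mathrm h(\Lambda_j)$, where the binary entropy $\mathrm h$ is uniformly continuous. ∎

**Remark 3.** In the generative model of [1], the $X_i$ are independent given $\sigma$, and $\mathbb P(\sigma_i=1)=\mathbb E\Lambda_i$. By convexity, its Kullback–Leibler divergence from the product of the marginals is at most $\sum_iI(X_i;\sigma_i)$. As its predictions become optimal, this model therefore describes $X$ as a vector of independent variables.

### 5.2 Uniqueness on trees

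On a tree, the construction of Section 3 is the only possible one in the limit, up to the offset and scale of the encodings.

**Proposition 9.** *Let $\mathcal G$ be a tree, and take a sequence of schemes with couplings supported on $\mathcal G$ and $\mathcal E\to0$. Then, for all $i,j\in\mathbb V$ and $t\in\mathbb R$,*
$$\operatorname{corr}_p(\sigma_i,\sigma_j)\to\operatorname{corr}(Y_i,Y_j),\qquad\frac{\lambda_i(t)-\lambda_i(0)}{\lambda_i(1)-\lambda_i(0)}\to t .$$

*Proof.* It suffices to prove this along a subsequence of any subsequence. Let $\bar m_i$ and $v_i=1-\bar m_i^2$ be the mean and variance of $\sigma_i$ under $p$.

If only $i$ is observed, mBP gives
$$m_j=\bar m_j+\beta_{ji}(m_i-\bar m_i),$$
where $\beta_{ji}\in[-1,1]$ is the regression slope under $p$. Predictions from at most one observation are thus monotone, so they converge pointwise. By Lemma 5(b), for these patterns and any fixed $y_S$ and $\eta>0$, we eventually have
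$$\lambda_j(y_j^*-\eta)<m_j<\lambda_j(y_j^*+\eta).\tag{9}$$
In particular, $\lambda_j(-1)<\bar m_j<\lambda_j(1)$ eventually.

**Rescaling.** Fix a node $1$ and put $\varepsilon=\Delta_1(0,\ell)$, which is eventually positive. By Lemma 7, each $\Delta_i(s,\ell)$ eventually lies in $[\varepsilon/\ell,\ell\varepsilon]$. By Helly's theorem, we may assume that
$$(\lambda_i-\bar m_i)/\varepsilon\to f_i\quad\text{pointwise},$$
and that the $\beta_{ji}$ converge, to limits $\beta^\infty_{ji}$. For large $|t|$, the ratio $f_i(t)/t$ lies between two positive constants. Since $|\lambda_i|\le1$, this forces $v_i/\varepsilon\to\infty$.

**Correlations.** For an edge $ij$, write $\mathbb E[Y_j\mid Y_i]=b_{ji}Y_i$ and $\rho=\operatorname{corr}(Y_i,Y_j)$, so that $b_{ij}b_{ji}=\rho^2\in(0,1)$. By (9), outside a countable set of $t$,
$$f_j(b_{ji}t)=\beta^\infty_{ji}f_i(t),\qquad f_i(\rho^2t)=\beta^\infty_{ij}\beta^\infty_{ji}f_i(t).\tag{10}$$
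Iterating the second identity and using the linear growth of $f_i$ gives $\beta_{ij}^\infty\beta_{ji}^\infty=\rho^2$.

The product $\beta_{ij}\beta_{ji}$ is the squared latent correlation, and the signs agree by Lemma 5(a). Correlations multiply along paths in both models, so the first claim follows. Since $v_j/v_i=\beta_{ji}/\beta_{ij}$ on edges, the matrix $\operatorname{Cov}_p(\sigma)/v_1$ converges to some $\Sigma\succ0$.

**Encodings.** Let $m(\xi)$ be the vector of means after fields $\xi$ are added to $p$. Its Jacobian is the covariance matrix of the tilted law. Tilting multiplies each probability, and hence the variance of any function, by a factor between $e^{-2\|\xi\|_1}$ and $e^{2\|\xi\|_1}$. As $\varepsilon/v_1\to0$,
$$\bigl(m(\varepsilon\zeta/v_1)-\bar m\bigr)/\varepsilon\to\Sigma\zeta\qquad\text{for every }\zeta .$$
BP is exact on trees, so $m_j(\xi)=T_j(m(\xi))$ whenever $\xi_j=0$. As $\zeta$ ranges over $\{\zeta_j=0\}$, the coordinates of $\Sigma\zeta$ other than $j$ take all values. The uniformly Lipschitz functions $x\mapsto(T_j(\bar m+\varepsilon x)-\bar m_j)/\varepsilon$ therefore converge to a linear form $\sum_{k\ne j}a_kx_k$. Lemma 5(c) now yields
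$$f_j((Ry)_j)=\sum_{k\ne j}a_kf_k(y_k)\qquad\text{for almost every }y .$$
If $j$ has two neighbors, the mixed distributional derivative in their coordinates shows that $f_j''=0$. Being monotone, $f_j$ is affine everywhere. By (10), the same holds at the leaves. The slopes are positive, which proves the second claim. ∎

### 5.3 The role of the mirror rule

Under Bayesian conditioning, an observation adds a nondecreasing field $\varphi_i(y_i)\in[-\infty,\infty]$ to $h_i$, and ordinary BP is then run. This cannot replace the imposed marginals of [1].

**Proposition 10.** *Let $\mathcal G$ be a tree. With Bayesian conditioning in place of mBP, $\mathcal E$ is bounded away from zero over all Ising models on $\mathcal G$ and all nondecreasing $\varphi_i$ and $\gamma_i$.*

*Proof.* Take consecutive nodes $1,2,3$ and suppose that $\mathcal E\to0$. The predictions of node $3$ from $\{1\}$ and from $\{1,2\}$ are monotone in each argument, so they converge pointwise.

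Along a subsequence, the signs of $\varphi_2(0)$ and $\theta_{23}$ are constant. Leaving node $2$ unobserved amounts to adding the field $0$. Hence one of the inequalities
$$\hat y_3(y_1)\le\hat y_3(y_1,0),\qquad\hat y_3(y_1)\ge\hat y_3(y_1,0)$$
holds for all $y_1$ throughout the subsequence. The right side tends to $\mathbb E[Y_3\mid Y_1=y_1,Y_2=0]=0$. The left side tends to a nonzero linear function of $y_1$, which takes both signs. This is a contradiction. ∎

## 6 Examples

**Trees.** A tree is its own cover, so $P_i=1/\operatorname{Var}Y_i$ and $\theta_{ij}=\operatorname{corr}(Y_i,Y_j)$. With $F_i$ the cdf of $X_i$, the encoding (6) is
$$\Lambda_i(x)=\tfrac12+\tfrac12\bigl[\varepsilon\,\Phi^{-1}(F_i(x))\bigr]_1 .$$
It requires only the marginals and the pair data assumed in [1]. It approaches the optimal risk on all the trees tested there, however much information neighboring variables share.

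**Paths.** A hidden node depends only on its nearest observed node on each side. In zero field, the conditional mean of its spin given these one or two spins is odd, hence linear. The mirror messages act only on these end spins, so they leave the conditional mean unchanged.

The solution of (3) is thus linear in $m_S$, and the flat scheme is exact unless an observation is clipped. This gives
$$\mathcal E\le2Ne^{-1/(2\varepsilon^2)},\qquad\operatorname{Var}\Lambda_i(X_i)\sim\varepsilon^2/4 .$$
Proposition 8 is therefore sharp up to its constant.

**Regular graphs.** Let $\mathcal G$ be $d$-regular, with $|r_{ij}|=r$ on its edges. Then $\varrho=2r\sqrt{d-1}$ by Kesten's formula [12].

For instance, take the complete graph with $r_{ij}=-r$, where $0<r<1$. This is always a valid Gaussian model, and it is walk-summable for $r<1/(N-1)$. It can be predicted with vanishing error exactly when $r\le1/(2\sqrt{N-2})$. The smallest failure is the triangle with $r>1/2$.

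## 7 Conclusion

For Gaussian copulas, binary latent variables impose no loss of prediction accuracy by themselves. With one factor per pair, the only obstruction is $\varrho(R)>1$, and repeating the factors removes it. Optimality does require nearly flat encodings: the observations then travel in small changes of the beliefs, while the latent variables say almost nothing about the data.

Two questions remain open. For trees with branching, we do not know the best error at a given encoding variance $v$. Our bounds place it between $e^{-C/v}$ and $Cv^2$. We have also not treated the multimodal dependence that motivates [1]. Encodings with one nearly flat piece per mode are natural candidates there.

## A Proof of Lemma 5

We use a large constant $B=B(R)\ge N$ and a small constant $\delta=\delta(R,\eta)\in(0,1)$, both specified below. Only patterns with one or two hidden nodes are needed, and their fixed points are unique by Lemma 1(c).

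Call $y_S$ *good* if $|\hat y_j-y_j^*|\le\delta$ for all $j\notin S$. By Markov's inequality, $Y_S$ fails to be good with probability at most $N\mathcal E/\delta^2$. Every cube of side $\delta$ inside $[-BL-1,BL+1]^S$ has probability at least $e^{-C'L^2}$, where $C'=C'(R,B,\delta)$. If $C$ is large enough, each such cube therefore contains a good point.

**One hidden node.** The prediction $\gamma_j(T_j(\lambda(y)))$ is monotone in each coordinate. Let $\|y\|_\infty\le BL$. There are two cubes of side $\delta$ with a corner at $y$, on which the prediction is respectively at least and at most its value at $y$. Choose a good point in each. Since $|r_{jk}|<1$, we obtain
$$|\gamma_j(T_j(\lambda(y)))-(Ry)_j|\le N\delta .\tag{11}$$
If $N\delta<r_0$, comparing $y=e_k$ with $y=-e_k$ proves (a).

**Two hidden nodes.** Each node $j$ has a neighbor $k$ such that, for $S=\mathbb V\setminus\{j,k\}$, the linear form $y_S\mapsto y_j^*$ is nonzero. Indeed, if this form vanished for two different neighbors, $Y_j$ would be uncorrelated with all the other variables, contradicting connectedness. If $k$ is the only neighbor of $j$, then
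$$y_j^*=\frac{r_{jk}}{1-r_{jk}^2}\sum_{l\in S}r_{kl}y_l ,$$
which is nonzero because $\mathcal G$ is connected and $N\ge3$.

Fix such a $k$ for each $j$. Let $A$ bound the sum of the absolute coefficients of each of these forms. Put $C_1=2A+3N/r_0+1$, and choose $\delta$ so that $(C_1+N)\delta<\eta$. This also ensures $N\delta<r_0$.

Let $|t|\le NL$. The number $t-(A+3N/r_0)\delta$ has modulus at most $(N+1)L$. For $B$ large enough, the form takes this value at a point of sup norm at most $BL-1$. A good point $y_S$ within sup distance $\delta$ of that point satisfies
$$3N\delta/r_0\le t-y_j^*\le(C_1-1)\delta .$$
Let $(m_j,m_k)$ be the fixed point for $y_S$, and define
$$\chi(x)=\gamma_k\bigl(T_k(x,\lambda(y_S))\bigr),$$
where $x$ is the value at node $j$. By (a), $r_{jk}\chi$ is nondecreasing.

Since $y_S$ is good, $\chi(m_j)=\gamma_k(m_k)$ is within $\delta$ of $y_k^*$. By (11) and (1), $\chi(\lambda_j(t))$ is within $N\delta$ of $y_k^*+r_{jk}(t-y_j^*)$. As $|r_{jk}|(t-y_j^*)\ge3N\delta$, it follows that $\lambda_j(t)>m_j$. Hence
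$$\gamma_j(\lambda_j(t))\ge\gamma_j(m_j)\ge y_j^*-\delta\ge t-C_1\delta .$$
Choosing $y_j^*$ above $t$ instead gives $\gamma_j(\lambda_j(t))\le t+C_1\delta$. This proves (b).

Finally, let $\|y\|_\infty\le L$. Apply these two bounds at $t=(Ry)_j\pm\eta$, which satisfies $|t|\le NL$. Together with (11) and $(C_1+N)\delta<\eta$, they give
$$\gamma_j\bigl(\lambda_j((Ry)_j-\eta)\bigr)<\gamma_j\bigl(T_j(\lambda(y))\bigr)<\gamma_j\bigl(\lambda_j((Ry)_j+\eta)\bigr).$$
Since $\gamma_j$ is nondecreasing, (c) follows. ∎
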